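# Differentially Private Screened Dual Averaging for Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-differentially private estimation of an $s^*$-sparse vector in $\mathbb R^d$ from $n$ examples. The loss is $G$-Lipschitz on a ball and need not be convex. The empirical loss has sparse eigenvalues in $[\mu,\kappa\mu]$ at a sparsity level of order $s^*\kappa\log^3(2\kappa)$, and its gradient at the target has entries of size at most $\nu$. Given these parameters, we construct a first-order method with mean squared error

$$O\Big(\frac{s^*\nu^2}{\mu^2}+\frac{G^2s^*}{\mu^2n^2\epsilon^2}\,\min\{\Lambda_\delta,\,s^*\Lambda_d\}\,\min\{\Lambda_\delta+\log\kappa,\,\Lambda_d\}\Big),$$

where $\Lambda_d=\log(ed/s^*)$ and $\Lambda_\delta=\log(e+(e^\epsilon-1)/\delta)$. For $\delta>0$, the privacy term has a bound that is free of the dimension and only logarithmic in $\kappa$. The corresponding term for private iterative gradient hard thresholding grows as $\kappa^3\log d$. Our bound also covers pure privacy, $\delta=0$. For $\epsilon\le1$, $\delta\le\epsilon/\max\{200,\kappa\}$ and $n\epsilon\ge2s^*\min\{\Lambda_\delta,\Lambda_d\}$, we prove that the privacy term is worst-case optimal up to a universal constant.

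## 1 Introduction

Sparsity makes it possible to fit a model that has more parameters than observations. Given a dataset $S=(\mathbf z_1,\dots,\mathbf z_n)$ and the empirical loss

$$L_S(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\ell(\boldsymbol\theta;\mathbf z_i),\tag{1.1}$$

the task is to estimate a vector $\boldsymbol\theta^*\in\mathbb R^d$ that has at most $s^*$ nonzero entries and at which $\nabla L_S$ is small. When the examples describe individuals, the estimate should also reveal little about any one of them.

**Definition 1.1** (Differential privacy [Dwork *et al.*, 2006]). Two datasets are adjacent if one is obtained from the other by replacing a single example. A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all adjacent $S,S'$ and all measurable $O$.

Wang and Gu [2019] gave a generic solution, differentially private iterative gradient hard thresholding (DP-IGHT). Suppose the loss is $G$-Lipschitz, the sparse eigenvalues of $L_S$ at level $C\kappa^2s^*$ lie in $[\mu,\kappa\mu]$, and $\|\nabla L_S(\boldsymbol\theta^*)\|_\infty\le\nu$. Their Theorem 5.4 and Remark 5.5 bound the mean squared error by

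$$O\Big(\frac{\kappa^2s^*\nu^2}{\mu^2}+\frac{\kappa^3G^2s^*\log d\,\log(1/\delta)}{\mu^2n^2\epsilon^2}\Big),\tag{1.2}$$

up to a further factor, logarithmic in $n$, in the second term.

The natural remedies for the factors $\kappa^3$ and $\log d$ conflict. An ill-conditioned problem takes many steps, and we want independent noise so that the errors of these steps cancel. But in very high dimension, independent noise accumulates to a large value in some coordinate, even if each increment is bounded.

We resolve this conflict with differentially private screened dual averaging (DP-SDA). It uses bounded noise to decide which coordinates may move, and Gaussian noise to move them. Our contributions are as follows.

- Under the Lipschitz and sparse eigenvalue assumptions of DP-IGHT, imposed on a ball, and with $\nu$ known, we remove every power of $\kappa$ from (1.2), as well as the factor logarithmic in $n$. At the same time we replace $\log d$ by $\min\{\Lambda_\delta+\log\kappa,\Lambda_d\}$. Convergence remains linear. The required sparsity level drops to $O(s^*\kappa\log^3(2\kappa))$, and the Lipschitz bound is needed only in sparse directions.

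- Under the same assumptions we obtain pure privacy, with privacy term $O\big(G^2(s^*\Lambda_d)^2/(\mu n\epsilon)^2\big)$. The number of gradient evaluations is $\kappa$ times a squared logarithm.

- For $\epsilon\le1$, $\delta\le\epsilon/\max\{200,\kappa\}$ and $n\epsilon\ge2s^*\min\{\Lambda_\delta,\Lambda_d\}$, we prove a matching lower bound. In this range, the optimal worst-case privacy term is of order

$$\frac{G^2}{\mu^2n^2\epsilon^2}\times\begin{cases}s^*\Lambda_\delta^2,&\Lambda_\delta\le\Lambda_d,\\ s^*\Lambda_\delta\Lambda_d,&\Lambda_d\le\Lambda_\delta\le s^*\Lambda_d,\\ (s^*\Lambda_d)^2,&\Lambda_\delta\ge s^*\Lambda_d.\end{cases}$$

**Notation.** We assume $1\le s^*\le d$ and write

$$\Lambda_d=\log(ed/s^*),\qquad\Lambda_\delta=\log\big(e+(e^\epsilon-1)/\delta\big),$$

with $\Lambda_\delta=\infty$ if $\delta=0$. The vector $\mathbf x_J$ agrees with $\mathbf x$ on $J$ and vanishes elsewhere. We write $|\mathbf x|_{(i)}$ for the $i$-th largest magnitude in $\mathbf x$, taken to be zero for $i>d$. The set $\mathrm{supp}(\mathbf x,m)$ indexes the $\min\{m,d\}$ largest magnitudes, with ties broken by index. Hard thresholding is $\mathcal H_m(\mathbf x)=\mathbf x_{\mathrm{supp}(\mathbf x,m)}$, and $\|\mathbf x\|_{(m)}=\|\mathcal H_m(\mathbf x)\|_2$ is a norm. Soft thresholding is $\mathcal S_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. Scalar functions act on vectors entrywise. The letters $C,c$ denote positive universal constants, which may change from line to line and which we do not optimize.

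## 2 Related Work

Early private methods for sparse regression select a support and then fit a model on it [Kifer *et al.*, 2012; Thakurta and Smith, 2013]. Exact selection requires a lower bound on the nonzero coefficients. Private Frank-Wolfe [Talwar *et al.*, 2015] needs no such bound and no curvature, but its rate is slower. The works closest to ours are DP-IGHT, the knowledge transfer method DPSL-KT [Wang and Gu, 2020], and noisy hard thresholding by peeling [Cai *et al.*, 2020; 2021]. Their privacy terms all grow with $d$, as Table 1 shows.

| Algorithm | Gradient bound | Privacy term times $(n\epsilon)^2$ | Covers $\delta=0$ |
|---|---|---|---|
| DP-IGHT | $\ell_2$ norm $G$ | $\widetilde O(G^2s^*\log d\log(1/\delta))$ | No |
| DPSL-KT | $\ell_\infty$ norm $B$ | $O(B^2s^{*2}\log d\log(1/\delta))$ | No |
| Peeling | $\ell_\infty$ norm $B$ | $\widetilde O(B^2s^{*2}\log^2d\log(1/\delta))$ | No |
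| This paper | top-$s$ norm $G$ | $O(G^2s^*\min\{\Lambda_\delta,s^*\Lambda_d\}\min\{\Lambda_\delta,\Lambda_d\})$ | Yes |

Table 1: Privacy terms for constant $\mu$ and $\kappa$, so that $s=O(s^*)$. Here $\widetilde O$ hides powers of $\log n$. The top-$s$ norm is at most the $\ell_2$ norm, and at most $\sqrt s$ times the $\ell_\infty$ norm.

Gu and Cai [2026] found three regimes of $\delta$ for exact support recovery in linear regression. They also report that the dependence on $\delta$ in the sparse lower bounds of Cai *et al.* [2021] was later corrected. Our regimes concern estimation with generic losses, and we make no assumption on signal strength. For sparse mean estimation, a polynomial-time pure-DP algorithm with nearly optimal privacy cost appears in [arXiv:2612.34609].

Our construction builds on several known ideas.

- Soft-thresholded dual averaging is due to Xiao [2010]. Agarwal *et al.* [2012] restart dual averaging to exploit sparsity and curvature. Averaging a potential over future randomness follows Rakhlin *et al.* [2012].
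- Dyadic aggregation comes from private continual counting [Dwork *et al.*, 2010; Chan *et al.*, 2011].
- Durfee and Rogers [2019] use thresholds based on order statistics to avoid dependence on the domain size.
- Dagan and Kur [2022] answer adaptive scalar queries with bounded noise. We need a version calibrated to $\ell_2$ sensitivity, which we prove.
- Mixing with a fixed distribution to obtain pure privacy appears in [Balcer and Vadhan, 2019; Lin *et al.*, 2025].
- Our lower bound combines packing [Hardt and Talwar, 2010] with a block construction like that of Ghazi *et al.* [2024].

## 3 Preliminaries

A Lipschitz function cannot be strongly convex along an entire line, so we impose our assumptions on the ball $\Theta=\{\boldsymbol\theta:\|\boldsymbol\theta\|_2\le D\}$. The losses are twice differentiable on a neighborhood of $\Theta$.

**Definition 3.1** (Restricted Lipschitz loss). The loss is $(G,s)$-Lipschitz if $\|\nabla\ell(\boldsymbol\theta;\mathbf z)\|_{(s)}\le G$ for every possible example $\mathbf z$ and every $s$-sparse $\boldsymbol\theta\in\Theta$.

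A loss that is $G$-Lipschitz on $\Theta$ has this property for every $s$.

**Definition 3.2** (Sparse eigenvalue condition). The function $L_S$ has $s$-sparse eigenvalues in $[\mu,\beta]$, where $\mu>0$, if

$$\mu\|\mathbf v\|_2^2\le\mathbf v^\top\nabla^2L_S(\boldsymbol\theta)\mathbf v\le\beta\|\mathbf v\|_2^2$$

for all $s$-sparse $\mathbf v$ and all $s$-sparse $\boldsymbol\theta\in\Theta$. We set $\kappa=\beta/\mu$.

**Bounded noise.** For an even integer $p\ge2$, define the density

$$f_p(x)\propto\cos^{2p}\big(x/(2\sqrt p)\big)\,\mathbf 1\{|x|\le\pi\sqrt p\}.$$

It is a power of the classical squared-cosine density. It can be sampled as $2\sqrt p\arcsin(2V-1)$ with $V\sim\mathrm{Beta}(p+\frac12,p+\frac12)$. The next lemma shows that this noise composes like Gaussian noise in any dimension.

**Lemma 3.3.** (i) If $U\sim f_p$, then $(\mathbb E U^q)^{1/q}\le\pi\sqrt{\min\{p,q\}}$ for every even $q\ge2$.

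(ii) Consider finitely many adaptive releases $\mathbf Y_i=\mathbf q_i(S;\mathbf Y_{<i})+b_i\mathbf U_i$ with fixed $b_i>0$. All noise entries are independent, and each is either $N(0,1)$ or has density $f_p$. Suppose that $\|\mathbf q_i(S;\mathbf y)-\mathbf q_i(S';\mathbf y)\|_2\le a_ib_i$ for all adjacent $S,S'$ and all histories $\mathbf y$, where the constants $a_i$ satisfy $\sum_ia_i^2\le\epsilon^2/(9p)$. Then the releases are jointly $(\epsilon,(e^\epsilon-1)3^{-p})$-DP.

**Stable sparsification.** For an integer $m\ge1$, define

$$\tau_m(\mathbf x)=\frac1m\sum_{i=m+1}^{2m}|\mathbf x|_{(i)},\qquad\mathcal T_m(\mathbf x)=\mathcal S_{\tau_m(\mathbf x)}(\mathbf x).$$

**Lemma 3.4.** For all $\mathbf x,\mathbf x'$, the vector $\mathcal T_m(\mathbf x)$ is $2m$-sparse, $\tau_m(\mathbf x)\le\|\mathbf x\|_{(m)}/\sqrt m$, and

$$\|\mathcal T_m(\mathbf x)-\mathcal T_m(\mathbf x')\|_2\le6\|\mathbf x-\mathbf x'\|_{(4m)}.$$

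All proofs are in the appendix.

## 4 Algorithmic Framework

Let $T=2^K$ be the least power of two with $T\ge2^{12}\kappa$. For $k=0,\dots,K$, split $\{1,\dots,T\}$ into $2^k$ consecutive intervals of equal length, called the dyadic intervals of level $k$. Set

$$\eta=\frac1{4\beta},\qquad m_I=2s^*(K+1)^2|I|,\qquad N=\sum_{I\text{ dyadic}}3m_I=6s^*T(K+1)^3.\tag{4.1}$$

Thus $N=O(s^*\kappa\log^3(2\kappa))$, and $4m_I\le N$ for every $I$.

Let $\Pi$ be the projection onto $\Theta$. It is a rescaling, so it preserves supports. We query gradients through the normal map [Robinson, 1992]

$$F_S(\boldsymbol\theta)=\nabla L_S(\Pi\boldsymbol\theta)+\beta(\boldsymbol\theta-\Pi\boldsymbol\theta).$$

In an epoch with noise level $\sigma$, we use the following thresholds and potentials, for $0\le t\le T$ and $Z\sim N(0,1)$:

$$\lambda_t=\sigma\sqrt{2\log\frac{\min\{N,d\}}{s^*}}+t\eta\nu,\qquad\phi_t(v)=\frac12\,\mathbb E\Big[\mathcal S_{\lambda_t}\big(v+\sigma\sqrt{1-t/T}\,Z\big)^2\Big].\tag{4.2}$$

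The derivative $\phi_t'(v)=\mathbb E\,\mathcal S_{\lambda_t}(v+\sigma\sqrt{1-t/T}\,Z)$ is odd and 1-Lipschitz. It has a closed form in terms of the normal density and distribution function.

---

**Algorithm 1** Differentially Private Screened Dual Averaging (DP-SDA)

**Input:** dataset $S$; parameters $s^*,\mu,\beta,G,D,\nu$; budget $\epsilon$; even $p\ge2$; number of epochs $R$.

Set $\mathbf c_0=\mathbf 0$ and $\bar\sigma=42\,TG\sqrt p/(\beta n\epsilon)$. For $l=1,\dots,R$:

1. Set $\sigma=2^{(R-l)/2}\bar\sigma$, $\mathbf v_0=\mathbf 0$ and $A_0=\emptyset$.
2. For $t=1,\dots,T$:
   - *Query.* Set $\boldsymbol\theta_t=\mathbf c_{l-1}+\phi_{t-1}'(\mathbf v_{t-1})$ and $\mathbf g_t=F_S(\boldsymbol\theta_t)$.
   - *Screen.* For each dyadic interval $I$ ending at $t$, let $k$ be its level and let $\mathbf a_I=\eta\sum_{t'\in I}\mathbf g_{t'}$. Draw $\mathbf w_I$ with independent entries distributed as $2^{-k/4}\sigma U$, where $U\sim f_p$. Set $J_I=\mathrm{supp}(\mathcal T_{m_I}(\mathbf a_I)+\mathbf w_I,\,3m_I)$. Let $A_t$ be the union of $A_{t-1}$ and these sets $J_I$.
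   - *Update.* Draw $\mathbf u_t\sim N(0,\sigma^2\mathbf I_d/T)$ and set $\mathbf v_t=\mathbf v_{t-1}-(\eta\mathbf g_t+\mathbf u_t)_{A_t}$.
3. Set $\mathbf c_l=\mathcal H_{s^*}\big(T^{-1}\sum_{t=1}^T\boldsymbol\theta_t\big)$.

**Output:** $\mathbf c_R$.

---

In each epoch, Gaussian noise enters at most $N$ coordinates, whatever the value of $d$. The potential $\phi_t$ already averages over the noise that is still to come, so adding this noise does not increase the potential in expectation. A coordinate stays inactive only while its accumulated gradient is small at every dyadic scale. Since the screening noise is bounded, this guarantee needs no union bound over coordinates.

For very small $\delta$, we convert DP-SDA into a pure-DP method. Define

$$\Upsilon_\delta=\min\{\Lambda_\delta,s^*\Lambda_d\}\min\{\Lambda_\delta+\log\kappa,\Lambda_d\},\qquad\mathfrak R_\delta=\frac{s^*\nu^2}{\mu^2}+\frac{G^2s^*\Upsilon_\delta}{\mu^2n^2\epsilon^2}.\tag{4.3}$$

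Let $R_\delta$ be the least positive integer with $4^{R_\delta}\mathfrak R_\delta\ge D^2$. Algorithm 2 releases the estimate one binary scale at a time, so that each release has only $e^{O(s^*\Lambda_d)}$ possible values.

---

**Algorithm 2** Pure DP-SDA

**Input:** dataset $S$; parameters $s^*,\mu,\beta,G,D,\nu$; budget $\epsilon$.

Set $\widehat{\boldsymbol\theta}_{R_0}=\mathbf 0$ and $M=\binom{2d+36s^*}{36s^*}$. For $i=R_0-1,\dots,0$:

1. Set $\epsilon_i=\epsilon/(2(i+1)^2)$, $\omega_i=8^{-i-1}$ and $\alpha_i=2^i\sqrt{\mathfrak R_0/s^*}$. Let $p_i$ be the least even integer with $p_i\ge\log(M/\omega_i)$.
2. Run Algorithm 1 three times independently with parameters $(\epsilon_i,p_i,R_0)$. Let $\widetilde{\boldsymbol\theta}_i$ be the entrywise median of the outputs.
3. Round each entry of $\widetilde{\boldsymbol\theta}_i$ toward zero to a multiple of $\alpha_i$, obtaining $\bar{\boldsymbol\theta}_i$. Set $\boldsymbol\zeta=(\bar{\boldsymbol\theta}_i-\widehat{\boldsymbol\theta}_{i+1})/\alpha_i$, which lies in $\mathbb Z^d$.
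4. With probability $\omega_i$, replace $\boldsymbol\zeta$ by the sum of a uniformly random multiset of $36s^*$ elements of $\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.
5. If $\|\boldsymbol\zeta\|_2^2>36s^*$, set $\boldsymbol\zeta=\mathbf 0$. Then set $\widehat{\boldsymbol\theta}_i=\widehat{\boldsymbol\theta}_{i+1}+\alpha_i\boldsymbol\zeta$.

**Output:** $\mathcal H_{s^*}(\widehat{\boldsymbol\theta}_0)$.

---

We assume real arithmetic and exact scalar sampling. An inner step of Algorithm 1 then costs one gradient evaluation and $O(d)$ further operations, amortized over the epoch. The random multiset in Algorithm 2 is sampled as a uniform subset of size $36s^*$ from $2d+36s^*$ positions.

## 5 Main Results

We state the guarantees for generic losses first and then specialize them to two regression models. The statistical error enters through the following condition.

**Condition 5.1.** The target satisfies $\boldsymbol\theta^*\in\Theta$, $\|\boldsymbol\theta^*\|_0\le s^*$ and $\|\nabla L_S(\boldsymbol\theta^*)\|_\infty\le\nu$.

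If $\nu$ is at least the quantity $\varepsilon(n,\gamma)$ of Wang and Gu [2019], the gradient bound holds with probability at least $1-\gamma$ over the sample.

### 5.1 Results for Generic Model

**Theorem 5.2** (Privacy). Suppose the loss is $(G,s)$-Lipschitz with $s\ge3N$. Then Algorithm 1 is $(\epsilon,(e^\epsilon-1)3^{-p})$-DP, and so is the joint output of three independent runs. Algorithm 2 is $(\epsilon,0)$-DP.

**Remark 5.3.** For $\delta>0$, the choice $p=2\lceil\Lambda_\delta/2\rceil$ gives $(\epsilon,\delta)$-DP. Privacy holds for all datasets, including those that violate Definition 3.2 or Condition 5.1.

**Theorem 5.4** (Utility). Let $s\ge3N$, with $N$ as in (4.1). Suppose the loss is $(G,s)$-Lipschitz, $L_S$ has $s$-sparse eigenvalues in $[\mu,\beta]$, and Condition 5.1 holds. Then Algorithm 1 satisfies

$$\mathbb E\|\mathbf c_R-\boldsymbol\theta^*\|_2^2\le8^{-R}\|\boldsymbol\theta^*\|_2^2+C\,\frac{s^*\nu^2}{\mu^2}+C\,\frac{G^2s^*\,p\,\min\{p+\log\kappa,\Lambda_d\}}{\mu^2n^2\epsilon^2}.\tag{5.1}$$

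Moreover, for any $\epsilon>0$ and $\delta\in[0,1)$, define $\widehat{\boldsymbol\theta}$ as follows.

- If $\Lambda_\delta\le s^*\Lambda_d$, run Algorithm 1 with $p=2\lceil\Lambda_\delta/2\rceil$ and $R=R_\delta$. This takes $O(\kappa R_\delta)$ gradient evaluations.
- Otherwise, run Algorithm 2. This takes $O(\kappa R_0^2)$ gradient evaluations.

Then $\widehat{\boldsymbol\theta}$ is $(\epsilon,\delta)$-DP and $s^*$-sparse, and

$$\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2\le C\Big(\frac{s^*\nu^2}{\mu^2}+\frac{G^2s^*}{\mu^2n^2\epsilon^2}\min\{\Lambda_\delta,s^*\Lambda_d\}\min\{\Lambda_\delta+\log\kappa,\Lambda_d\}\Big).\tag{5.2}$$

Both expectations are over the randomness of the algorithm.

**Remark 5.5.** For $0<\delta\le1/2$ and $\epsilon\le\log(1/\delta)$, we have $\Lambda_\delta=O(\log(1/\delta))$. In this range, (5.2) improves the first term of (1.2) by a factor of order $\kappa^2$, and the second by a factor of order at least $\kappa^3$. Its privacy term is also

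$$O\Big(\frac{G^2s^*\log(1/\delta)\log(\kappa/\delta)}{\mu^2n^2\epsilon^2}\Big)$$

for every $d$. The dimension can still affect $\nu$, $G$ and $\mu$ in a particular model.

The next theorem shows that (5.2) is nearly the best possible bound under its hypotheses.

**Theorem 5.6** (Lower bound). Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/200$, $0\le\nu\le G/(2\sqrt{s^*})$ and $n\epsilon\ge2s^*\min\{\Lambda_\delta,\Lambda_d\}$. Take $D=G/(2\mu)$ and

$$\ell(\boldsymbol\theta;\mathbf z)=\tfrac\mu2\|\boldsymbol\theta\|_2^2-\langle\mathbf z,\boldsymbol\theta\rangle,\qquad\|\mathbf z\|_2\le G/2.$$

This loss is $G$-Lipschitz on $\Theta$, and every $L_S$ satisfies Definition 3.2 for all $s$ and all $\beta\ge\mu$. For every $(\epsilon,\delta)$-DP algorithm $\mathcal M$, there are $S$ and $\boldsymbol\theta^*$ satisfying Condition 5.1 such that

$$\mathbb E\|\mathcal M(S)-\boldsymbol\theta^*\|_2^2\ge c\Big(\frac{s^*\nu^2}{\mu^2}+\frac{G^2s^*}{\mu^2n^2\epsilon^2}\min\{\Lambda_\delta,s^*\Lambda_d\}\min\{\Lambda_\delta,\Lambda_d\}\Big).$$

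**Remark 5.7.** In the range of Theorem 5.6, the two bounds agree up to a universal constant whenever $\delta\le\epsilon/\kappa$, because then $\log\kappa\le\Lambda_\delta$. This includes $\delta=0$. For larger $\delta$, we do not know whether the additive $\log\kappa$ is necessary. The lower bound is a worst case over datasets, and it does not assert optimality within each statistical model.

### 5.2 Implications for Specific Examples

Let $\mathbf z_i=(\mathbf x_i,y_i)$ and $s=3N$. Assume that every possible feature vector satisfies $\|\mathbf x\|_\infty\le B$ and $\|\mathbf x\|_{(s)}\le X$. One may take $X=B\sqrt s$, or any bound on $\|\mathbf x\|_2$. The design is fixed, $\boldsymbol\theta^*\in\Theta$ is $s^*$-sparse, and $\widehat{\boldsymbol\theta}$ is the $(\epsilon,\delta)$-DP estimator of Theorem 5.4.

**Sparse Linear Regression.** Let $y_i=\langle\mathbf x_i,\boldsymbol\theta^*\rangle+\xi_i$, where the $\xi_i$ are independent, centered and bounded in magnitude by $b$. The possible responses are those with $|y|\le XD+b$, and $\ell=(\langle\mathbf x,\boldsymbol\theta\rangle-y)^2/2$.

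**Corollary 5.8.** Suppose $n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$ has $s$-sparse eigenvalues in $[\mu,\beta]$. Take $G=X(2XD+b)$ and $\nu=Bb\sqrt{2\log(2d/\gamma)/n}$. With probability at least $1-\gamma$ over the responses,

$$\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2\le\frac{Cs^*}{\mu^2}\Big(\frac{B^2b^2\log(2d/\gamma)}n+\frac{X^2(XD+b)^2\,\Upsilon_\delta}{n^2\epsilon^2}\Big).$$

**Sparse Logistic Regression.** Let the $y_i\in\{0,1\}$ be independent with means $1/(1+e^{-\langle\mathbf x_i,\boldsymbol\theta^*\rangle})$, and let $\ell=\log(1+e^{\langle\mathbf x,\boldsymbol\theta\rangle})-y\langle\mathbf x,\boldsymbol\theta\rangle$.

**Corollary 5.9.** Suppose $L_S$ has $s$-sparse eigenvalues in $[\mu,\beta]$, a condition that does not involve the responses. Take $G=X$ and $\nu=B\sqrt{2\log(2d/\gamma)/n}$. With probability at least $1-\gamma$ over the responses,

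$$\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2\le\frac{Cs^*}{\mu^2}\Big(\frac{B^2\log(2d/\gamma)}n+\frac{X^2\,\Upsilon_\delta}{n^2\epsilon^2}\Big).$$

## 6 Conclusions

Under Lipschitz and sparse eigenvalue assumptions, a linearly convergent method attains a privacy cost that, for $\delta>0$, is free of the dimension and at most logarithmic in the condition number. A variant attains pure privacy. In the range of Theorem 5.6, the resulting rate is worst-case optimal for every $\delta\le\epsilon/\kappa$. Our results are theoretical: the constants are large, the problem parameters are taken as known, and we report no experiments.

## Appendix

### A Proofs of the Preliminary Lemmas

**Proof of Lemma 3.3.** The score of a density $f$ is $\psi=-f'/f$, which we set to zero where $f=0$. For $N(0,1)$ the score is $\psi(x)=x$. For $f_p$ it is $\psi(x)=\sqrt p\tan(x/(2\sqrt p))$ in the interior of the support. For $2i\le p$, the beta integral gives

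$$\mathbb E\,\psi(U)^{2i}=p^i\,\frac{\mathrm B(i+\frac12,\,p-i+\frac12)}{\mathrm B(\frac12,\,p+\frac12)}=\frac{p^i\,(2i-1)!!}{(2p-1)(2p-3)\cdots(2p-2i+1)}\le\mathbb EZ^{2i}.\tag{A.1}$$

Since $|U|\le2|\psi(U)|$ almost surely, we get $(\mathbb EU^q)^{1/q}\le2\sqrt q$ for even $q\le p$. Together with $|U|\le\pi\sqrt p$, this proves (i).

For (ii), rescale so that $b_i=1$, and fix adjacent $S,S'$. For $h\in[0,1]$, let

$$\mathbf q_i^h=h\,\mathbf q_i(S;\cdot)+(1-h)\,\mathbf q_i(S';\cdot),$$

and let $\pi_h$ be the joint density of the releases with these queries. It is a product of shifted noise densities. Each noise density is continuously differentiable, and its derivative vanishes wherever the density does. Hence $\partial_h\pi_h=\pi_hW$, where

$$W=\sum_iW_i,\qquad W_i=\big\langle\mathbf q_i^1-\mathbf q_i^0,\ \psi(\mathbf Y_i-\mathbf q_i^h)\big\rangle,$$

and each entry uses the score of its own noise density.

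Under $\pi_h$ and given $\mathbf Y_{<i}$, the variable $W_i$ is a linear combination of independent symmetric scores. Its coefficient vector has norm at most $a_i$. Its odd conditional moments of order below $p$ therefore vanish. In the expansion of an even moment, only even powers of the scores survive. By (A.1),

$$\mathbb E[W_i^q\mid\mathbf Y_{<i}]\le\mathbb E(a_iZ)^q\qquad\text{for even }q\le p.$$

Now expand $(\sum_{i'<i}W_{i'}+W_i)^q$ by the binomial theorem and use induction on $i$. This shows that the even moments of $W$ up to order $p$ are at most those of $N(0,\sum_ia_i^2)$. Thus

$$\mathbb EW^p\le\Big(p\sum_ia_i^2\Big)^{p/2}\le(\epsilon/3)^p,\qquad\mathbb E(W-\epsilon)_+\le\epsilon^{1-p}\,\mathbb EW^p\le\epsilon\,3^{-p}.$$

For a measurable set $O$, let $P(h)=\int_O\pi_h$. By Fubini's theorem $P$ is absolutely continuous, and almost everywhere

$$P'(h)=\mathbb E[W\mathbf 1_O]\le\epsilon\,\big(P(h)+3^{-p}\big).$$

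Integrating gives $P(1)+3^{-p}\le e^\epsilon(P(0)+3^{-p})$, which is the claim. ∎

**Proof of Lemma 3.4.** The first two claims follow from $|\mathbf x|_{(2m)}\le\tau_m(\mathbf x)\le|\mathbf x|_{(m)}$.

The sum of the $i$ largest magnitudes is a norm, and it is at most $\sqrt i\,\|\cdot\|_{(i)}$. The function $m\tau_m$ is the difference of these norms for $i=2m$ and $i=m$. Therefore

$$|\tau_m(\mathbf x)-\tau_m(\mathbf x')|\le(\sqrt2+1)\,\|\mathbf x-\mathbf x'\|_{(4m)}/\sqrt m.$$

Soft thresholding is 1-Lipschitz in both its argument and its threshold, and the two outputs together occupy at most $4m$ coordinates. Their distance is thus at most $(1+2(\sqrt2+1))\|\mathbf x-\mathbf x'\|_{(4m)}$, and $1+2(\sqrt2+1)<6$. ∎

### B Proof of Theorem 5.2

**Algorithm 1.** Regard the vectors $\mathcal T_{m_I}(\mathbf a_I)+\mathbf w_I$ and $(\eta\mathbf g_t)_{A_t}+\mathbf u_t$ as the releases. The output is a function of them. Each $\boldsymbol\theta_t$ and each $A_t$ is a function of the releases made before it is used. For every history, $|A_t|\le N$ and $\|\boldsymbol\theta_t\|_0\le N+s^*\le s$.

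Fix a history and let $\varrho=2\eta G/n$. Replacing one example changes $\eta\mathbf g_t$ by at most $\varrho$ in the norm $\|\cdot\|_{(s)}$. An update query therefore has $\ell_2$ sensitivity at most $\varrho$. By Lemma 3.4 and $4m_I\le s$, the screening query for $I$ has $\ell_2$ sensitivity at most $6|I|\varrho$.

In one epoch, the squared ratios of sensitivity to noise scale sum to at most

$$T\cdot\frac{\varrho^2}{\sigma^2/T}+\sum_{k=0}^K2^k\,\frac{(6T2^{-k}\varrho)^2}{2^{-k/2}\sigma^2}\le\Big(1+\frac{36}{1-2^{-1/2}}\Big)\frac{T^2\varrho^2}{\sigma^2}\le\frac{125\,T^2\varrho^2}{\sigma^2}.$$

Over all epochs of three runs, the sum is at most

$$750\,T^2\varrho^2/\bar\sigma^2\le(28\,T\varrho/\bar\sigma)^2=\epsilon^2/(9p).$$

Lemma 3.3(ii) now gives the claim.

**Algorithm 2.** Condition on the outputs of the earlier stages. At stage $i$, the final value of $\boldsymbol\zeta$ lies in $\mathcal Z=\{\boldsymbol\zeta\in\mathbb Z^d:\|\boldsymbol\zeta\|_2^2\le36s^*\}$. Its law is $(1-\omega_i)P_S+\omega_iP_\circ$. Here $P_S$ is a post-processing of three runs of Algorithm 1, and $P_\circ$ does not depend on the data.

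Integer vectors satisfy $\|\boldsymbol\zeta\|_1\le\|\boldsymbol\zeta\|_2^2$. Every $\boldsymbol\zeta\in\mathcal Z$ is therefore the sum of at least one of the $M$ multisets, and

$$\omega_iP_\circ(\boldsymbol\zeta)\ge\omega_i/M\ge3^{-p_i}.$$

For adjacent $S,S'$, the first part gives $P_S(\boldsymbol\zeta)\le e^{\epsilon_i}P_{S'}(\boldsymbol\zeta)+(e^{\epsilon_i}-1)\,\omega_iP_\circ(\boldsymbol\zeta)$. Hence

$$(1-\omega_i)P_S(\boldsymbol\zeta)+\omega_iP_\circ(\boldsymbol\zeta)\le e^{\epsilon_i}\big[(1-\omega_i)P_{S'}(\boldsymbol\zeta)+\omega_iP_\circ(\boldsymbol\zeta)\big].$$

Multiplying over the stages and using $\sum_i\epsilon_i\le\epsilon$ finishes the proof. ∎

### C Proof of Theorem 5.4

Write $\mathbf g^*=\nabla L_S(\boldsymbol\theta^*)$. Since $\mathcal H_{s^*}(\mathbf x)$ is a closest $s^*$-sparse vector to $\mathbf x$,

$$\|\mathcal H_{s^*}(\mathbf x)-\boldsymbol\theta^*\|_2\le2\|\mathbf x-\boldsymbol\theta^*\|_2\qquad\text{for all }\mathbf x.\tag{C.1}$$

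**Lemma C.1.** Let $\|\boldsymbol\theta\|_0\le N+s^*$, $\mathbf h=F_S(\boldsymbol\theta)-\mathbf g^*$ and $Q=\langle\mathbf h,\boldsymbol\theta-\boldsymbol\theta^*\rangle$. Then

$$Q\ge\tfrac\mu4\|\boldsymbol\theta-\boldsymbol\theta^*\|_2^2\qquad\text{and}\qquad\eta\|\mathbf h\|_{(N)}^2\le Q.$$

*Proof.* Let $J$ be the union of $\mathrm{supp}(\mathbf h,N)$ and the supports of $\boldsymbol\theta$ and $\boldsymbol\theta^*$. Then $|J|\le2N+2s^*\le s$.

Put $\mathbf a=\Pi\boldsymbol\theta-\boldsymbol\theta^*$ and $\mathbf w=\boldsymbol\theta-\Pi\boldsymbol\theta$. Both are supported on $J$, and $\langle\mathbf a,\mathbf w\rangle\ge0$ by the projection inequality. Let $\mathbf H$ be the average of the $J\times J$ block of $\nabla^2L_S$ along the segment from $\boldsymbol\theta^*$ to $\Pi\boldsymbol\theta$. Then $\mu\mathbf I\preceq\mathbf H\preceq\beta\mathbf I$ and $\mathbf h_J=\mathbf H\mathbf a+\beta\mathbf w$.

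Using $\|\mathbf H\mathbf a\|_2^2\le\beta\,\mathbf a^\top\mathbf H\mathbf a$, we obtain

$$Q\ge\mathbf a^\top\mathbf H\mathbf a+\langle\mathbf H\mathbf a,\mathbf w\rangle+\beta\|\mathbf w\|_2^2\ge\tfrac12\big(\mathbf a^\top\mathbf H\mathbf a+\beta\|\mathbf w\|_2^2\big).$$

The right side is at least $\frac\mu4\|\mathbf a+\mathbf w\|_2^2$, which gives the first claim. For the second,

$$\|\mathbf h\|_{(N)}^2\le\|\mathbf h_J\|_2^2\le2\beta\big(\mathbf a^\top\mathbf H\mathbf a+\beta\|\mathbf w\|_2^2\big)\le4\beta Q.\qquad∎$$

Now fix an epoch with noise level $\sigma$, and condition on its $s^*$-sparse center $\mathbf c$. Define

$$\mathbf h_t=\mathbf g_t-\mathbf g^*,\qquad Q_t=\langle\mathbf h_t,\boldsymbol\theta_t-\boldsymbol\theta^*\rangle\ge0,\qquad\mathcal E=\eta\sum_{t=1}^TQ_t,\qquad\mathbf b=\eta\sum_{t=1}^T(\mathbf g_t)_{A_t^c}.$$

The vector $\mathbf b$ collects the gradient entries that screening discards. All expectations below are finite, because $F_S$ and $\phi_t'$ grow at most linearly.

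**Lemma C.2** (Screening). There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C\sigma\sqrt{s^*\min\{p,\Lambda_d\}}$ such that

$$\|\mathbf b\|_{(2s^*)}\le\sqrt{\mathcal E}+2\sqrt{2s^*}\,\eta T\nu+\Gamma.$$

*Proof.* Let $\Gamma_k$ be the norm $\|\cdot\|_{(s^*)}$ of the vector formed by all $2^kd$ screening noise entries of level $k$. Put $\Gamma=3\sum_k\Gamma_k$.

*Step 1: one interval.* Let $I$ have level $k$. By Lemma 3.4, Lemma C.1 and the Cauchy–Schwarz inequality,

$$\tau_{m_I}(\mathbf a_I)\le\eta|I|\nu+\frac{\sum_{t\in I}\sqrt{\eta Q_t}}{\sqrt{m_I}}\le2^{-k}\eta T\nu+\frac{\sqrt{\mathcal E}}{(K+1)\sqrt{2s^*}}.$$

Write $\mathbf q=\mathcal T_{m_I}(\mathbf a_I)$, and suppose $j\notin J_I$. Then $|J_I|=3m_I$. Since $\mathbf q$ is $2m_I$-sparse, at least $m_I\ge s^*$ indices $i\in J_I$ have $q_i=0$. Each of them satisfies $|q_j+w_{I,j}|\le|w_{I,i}|$, so $|q_j+w_{I,j}|\le\Gamma_k/\sqrt{s^*}$. Because $|a_{I,j}|\le\tau_{m_I}(\mathbf a_I)+|q_j|$, we get

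$$|a_{I,j}|\le2^{-k}\eta T\nu+\frac{\sqrt{\mathcal E}}{(K+1)\sqrt{2s^*}}+|w_{I,j}|+\frac{\Gamma_k}{\sqrt{s^*}}.\tag{C.2}$$

*Step 2: all levels.* For each $j$, the set $\{t:j\notin A_t\}$ is an initial segment of $\{1,\dots,T\}$. It is therefore a disjoint union of dyadic intervals, at most one from each level. Each such interval $I$ has $j\notin J_I$, and $b_j$ is the sum of the corresponding entries $a_{I,j}$.

Fix any set of at most $2s^*$ coordinates. By (C.2), the level-$k$ contributions to these coordinates have $\ell_2$ norm at most

$$\sqrt{2s^*}\,2^{-k}\eta T\nu+\frac{\sqrt{\mathcal E}}{K+1}+2\sqrt2\,\Gamma_k.$$

Summing over $k=0,\dots,K$ gives the stated inequality.

*Step 3: the expectation.* Let $q$ be the least even integer with $q\ge(k+1)\Lambda_d$. Then $q\ge\log(2^kd/s^*)$ and $q\le3(k+1)\Lambda_d$. Hölder's inequality, Jensen's inequality and Lemma 3.3(i) give

$$\mathbb E\Gamma_k\le2^{-k/4}\sigma\sqrt{s^*}\,\Big(\frac{2^kd}{s^*}\Big)^{1/q}(\mathbb EU^q)^{1/q}\le e\pi\,2^{-k/4}\sigma\sqrt{3(k+1)\,s^*\min\{p,\Lambda_d\}}.$$

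The series $\sum_k2^{-k/4}\sqrt{k+1}$ converges, which proves the bound on $\mathbb E\Gamma$. ∎

**Lemma C.3** (One epoch). The next center $\mathbf c^+$ satisfies

$$\mathbb E\|\mathbf c^+-\boldsymbol\theta^*\|_2^2\le\frac18\|\mathbf c-\boldsymbol\theta^*\|_2^2+Cs^*\Big(\frac{\nu^2}{\mu^2}+\sigma^2\min\{p+\log\kappa,\Lambda_d\}\Big).$$

*Proof.* Let $\boldsymbol\Delta=\boldsymbol\theta^*-\mathbf c$, which is $2s^*$-sparse, and let $\Psi_t=\sum_{j\in A_t}\phi_t(v_{t,j})$.

*Step 1: the cost of activating a coordinate.* Since $\mathbb P(|Z|>x)\le e^{-x^2/2}$ for $x\ge0$, every $t$ satisfies

$$\phi_t(0)\le\int_0^\infty x\,e^{-(\lambda_0+x)^2/(2\sigma^2)}\,dx\le\sigma^2e^{-\lambda_0^2/(2\sigma^2)}=\frac{s^*\sigma^2}{\min\{N,d\}}.\tag{C.3}$$

*Step 2: one update.* Let $\mathbb E_t$ denote expectation over $\mathbf u_t$, given everything drawn before it. The conditioning fixes $A_t$ and $\mathbf g_t$. For $j\in A_t$,

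$$\begin{aligned}\mathbb E_t\,\phi_t(v_{t,j})&=\tfrac12\,\mathbb E_Z\Big[\mathcal S_{\lambda_t}\big(v_{t-1,j}-\eta h_{t,j}-\eta g^*_j+\sigma\sqrt{1-(t-1)/T}\,Z\big)^2\Big]\\&\le\phi_{t-1}(v_{t-1,j}-\eta h_{t,j})\\&\le\phi_{t-1}(v_{t-1,j})-\eta h_{t,j}(\theta_{t,j}-c_j)+\tfrac12\eta^2h_{t,j}^2.\end{aligned}$$

The equality merges two independent Gaussian variables. The first inequality uses $|\eta g_j^*|\le\eta\nu=\lambda_t-\lambda_{t-1}$. The second uses the fact that $\phi'_{t-1}$ is 1-Lipschitz.

Both $\mathbf v_{t-1}$ and $\boldsymbol\theta_t-\mathbf c$ vanish outside $A_{t-1}$. Also $\langle\mathbf h_t,\boldsymbol\theta_t-\mathbf c\rangle=Q_t+\langle\mathbf h_t,\boldsymbol\Delta\rangle$. Summing over $j\in A_t$ and applying Lemma C.1, we find

$$\mathbb E_t\Psi_t\le\Psi_{t-1}+|A_t\setminus A_{t-1}|\,\phi_{t-1}(0)-\tfrac12\eta Q_t-\eta\langle\mathbf h_t,\boldsymbol\Delta\rangle.$$

Sum over $t$, and use $\Psi_0=0$, $|A_T|\le\min\{N,d\}$ and (C.3). This gives

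$$\mathbb E\Psi_T+\tfrac12\mathbb E\mathcal E\le s^*\sigma^2-\mathbb E\Big\langle\eta\sum_t\mathbf h_t,\boldsymbol\Delta\Big\rangle.\tag{C.4}$$

*Step 3: comparison with the target.* The update rule implies

$$-\eta\sum_t\mathbf h_t=\mathbf v_T+\sum_t(\mathbf u_t)_{A_t}-\mathbf b+\eta T\mathbf g^*.$$

The noise sum has mean zero, because $A_t$ is chosen before $\mathbf u_t$ is drawn. Since $\Psi_T=\frac12\|\mathcal S_{\lambda_T}(\mathbf v_T)\|_2^2$, we also have

$$\langle\mathbf v_T,\boldsymbol\Delta\rangle\le\Psi_T+\tfrac12\|\boldsymbol\Delta\|_2^2+\lambda_T\|\boldsymbol\Delta\|_1.$$

Insert these facts into (C.4). Use $\|\boldsymbol\Delta\|_1\le\sqrt{2s^*}\|\boldsymbol\Delta\|_2$, the bound $|\langle\mathbf b,\boldsymbol\Delta\rangle|\le\|\mathbf b\|_{(2s^*)}\|\boldsymbol\Delta\|_2$, and Lemma C.2. With $\Xi=\sqrt{2s^*}(\lambda_0+4\eta T\nu)+\mathbb E\Gamma$, the result is

$$\tfrac12\mathbb E\mathcal E\le s^*\sigma^2+\tfrac12\|\boldsymbol\Delta\|_2^2+\|\boldsymbol\Delta\|_2\big(\Xi+\mathbb E\sqrt{\mathcal E}\big).$$

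Now $\|\boldsymbol\Delta\|_2\sqrt{\mathcal E}\le\mathcal E/4+\|\boldsymbol\Delta\|_2^2$ and $\|\boldsymbol\Delta\|_2\,\Xi\le(\|\boldsymbol\Delta\|_2^2+\Xi^2)/2$. Hence

$$\mathbb E\mathcal E\le8\|\boldsymbol\Delta\|_2^2+4s^*\sigma^2+2\Xi^2.\tag{C.5}$$

*Step 4: conclusion.* Lemma C.1, convexity of the squared norm, $T\ge2^{12}\kappa$ and (C.1) give

$$\mathcal E\ge\frac T{16\kappa}\Big\|\frac1T\sum_t\boldsymbol\theta_t-\boldsymbol\theta^*\Big\|_2^2\ge64\,\|\mathbf c^+-\boldsymbol\theta^*\|_2^2.$$

Moreover, $\eta T\le2^{11}/\mu$ and $\lambda_0^2\le C\sigma^2\min\{\log(2\kappa),\Lambda_d\}$. With the bound on $\mathbb E\Gamma$, this yields

$$\Xi^2\le Cs^*\big(\nu^2/\mu^2+\sigma^2\min\{p+\log\kappa,\Lambda_d\}\big).$$

Combining the last two displays with (C.5) proves the lemma. ∎

**Proof of (5.1).** Iterate Lemma C.3 over the epochs. Their noise variances enter with total weight

$$\sum_{l=1}^R8^{-(R-l)}\,2^{R-l}\,\bar\sigma^2\le\tfrac43\bar\sigma^2.$$

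Since $T/\beta\le2^{13}/\mu$, we have $\bar\sigma^2\le CG^2p/(\mu n\epsilon)^2$, and (5.1) follows. ∎

**Proof of (5.2).** Privacy follows from Theorem 5.2 and Remark 5.3. The two algorithms use $TR_\delta$ and $3TR_0^2$ gradient evaluations, respectively. If $\Lambda_\delta\le s^*\Lambda_d$, then (5.2) follows from (5.1), because $p\le3\Lambda_\delta$ and $8^{-R_\delta}D^2\le\mathfrak R_\delta$.

Otherwise $\mathfrak R_\delta=\mathfrak R_0$, and we analyze Algorithm 2. Put $r_i=2^i\sqrt{\mathfrak R_0}=\alpha_i\sqrt{s^*}$. Since $\log M\le72s^*\Lambda_d$, we have $p_i\le C(i+1)s^*\Lambda_d$. By (5.1), each run at stage $i$ has mean squared error at most $C(i+1)^5\mathfrak R_0$.

Each entry of the median lies between the corresponding entries of any two runs. So if two runs are within $r_i/\sqrt2$ of $\boldsymbol\theta^*$, then $\|\widetilde{\boldsymbol\theta}_i-\boldsymbol\theta^*\|_2\le r_i$. Call stage $i$ good if this last inequality holds and step 4 makes no replacement. By Markov's inequality and the independence of the runs,

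$$\mathbb P(\text{stage }i\text{ is not good})\le8^{-i-1}+C(i+1)^{10}\,16^{-i}.$$

Suppose $\|\widehat{\boldsymbol\theta}_{i+1}-\boldsymbol\theta^*\|_2\le2r_{i+1}=4r_i$. This is true initially, because $D\le r_{R_0}$. Rounding toward zero does not increase the error outside the support of $\boldsymbol\theta^*$, and it moves each entry on that support by at most $\alpha_i$. At a good stage, therefore, $\|\bar{\boldsymbol\theta}_i-\boldsymbol\theta^*\|_2\le2r_i$ and $\|\boldsymbol\zeta\|_2\le6r_i/\alpha_i=6\sqrt{s^*}$. Step 5 then keeps $\boldsymbol\zeta$, so $\|\widehat{\boldsymbol\theta}_i-\boldsymbol\theta^*\|_2\le2r_i$.

If all stages are good, the error of $\widehat{\boldsymbol\theta}_0$ is at most $2r_0$. Otherwise, let $i$ be the largest index of a stage that is not good. Every stage $j$ moves the estimate by at most $6r_j$, so the error is at most $4r_i+6\sum_{j\le i}r_j\le16r_i$. Thus

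$$\mathbb E\|\widehat{\boldsymbol\theta}_0-\boldsymbol\theta^*\|_2^2\le4\mathfrak R_0+256\,\mathfrak R_0\sum_{i\ge0}4^i\big(8^{-i-1}+C(i+1)^{10}16^{-i}\big)\le C\,\mathfrak R_0.$$

Applying (C.1) completes the proof. ∎

### D Proof of Theorem 5.6

The gradient $\mu\boldsymbol\theta-\mathbf z$ has norm at most $G$ on $\Theta$, and the Hessian is $\mu\mathbf I$. It suffices to prove each of the two terms of the lower bound separately.

**The statistical term.** For the all-zero dataset, both targets $\pm(\nu/\mu)(\mathbf e_1+\dots+\mathbf e_{s^*})$ satisfy Condition 5.1. For one of them, the mean squared error is at least $s^*\nu^2/\mu^2$.

**The hard datasets.** Put

$$\bar\Lambda=\min\{\Lambda_\delta,s^*\Lambda_d\},\qquad m=\lceil\bar\Lambda/\Lambda_d\rceil,\qquad h=\lfloor s^*/m\rfloor,\qquad g=\lceil\bar\Lambda/(36\epsilon)\rceil.$$

Then $m\le s^*$, $h\ge s^*/(2m)$, and

$$\tfrac12\min\{\Lambda_\delta,\Lambda_d\}\le\bar\Lambda/m\le\min\{\Lambda_\delta,\Lambda_d\}.\tag{D.1}$$

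In particular, $hg\le s^*\bar\Lambda/(36m\epsilon)+s^*\le n$.

Take $hm$ disjoint blocks of $\lfloor d/s^*\rfloor$ coordinates, and arrange them in $h$ groups of $m$ blocks. Each block contains $q=2\lfloor d/s^*\rfloor$ signed basis vectors, and $\log q\ge\Lambda_d/3$. Choose one signed basis vector in each block, uniformly and independently.

For each group, the dataset contains $g$ copies of $G/(2\sqrt m)$ times the sum of the group's $m$ chosen vectors. All other examples are zero. Let $\boldsymbol\theta^*=\sum_i\mathbf z_i/(n\mu)$. It is $s^*$-sparse, lies in $\Theta$, and satisfies $\nabla L_S(\boldsymbol\theta^*)=\mathbf 0$. On each block it equals $\alpha$ times the chosen vector, where $\alpha=gG/(2\sqrt m\,n\mu)$.

**Decoding.** In each block, decode the output of $\mathcal M$ to the nearest of the $q$ scaled candidates. A wrongly decoded block contributes at least $\alpha^2/2$ to the squared error. Say that a group succeeds if at least $3m/4$ of its blocks are decoded correctly.

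Fix a group, and let $P$ be its success probability. Let $P_0$ be the success probability when its $g$ examples are replaced by zeros before $\mathcal M$ is run. In that experiment the output is independent of the group's chosen vectors, so the number $Y$ of correct blocks is $\mathrm{Bin}(m,1/q)$.

Markov's inequality gives $P_0\le2/3$. For $q=2$, Hoeffding's inequality gives $P_0\le e^{-m/8}$. For $q\ge4$, the bound $\mathbb E\,q^Y\le2^m$ gives $P_0\le q^{-m/4}$. In both cases,

$$P_0\le q^{-m/6}\le e^{-\bar\Lambda/18}.$$

**Group privacy.** Let $\delta'=\delta/(e^\epsilon-1)$, which is at most $1/200$. Definition 1.1 can be written as

$$\mathbb P[\mathcal M(S)\in O]+\delta'\le e^\epsilon\big(\mathbb P[\mathcal M(S')\in O]+\delta'\big).$$

Iterate this $g$ times and average over the chosen vectors. We obtain

$$P\le e^{g\epsilon}(P_0+\delta'),\qquad1-P\ge e^{-g\epsilon}(1-P_0)-\delta',$$

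where $g\epsilon\le\bar\Lambda/36+1$. There are two cases.

- If $\bar\Lambda\ge108$, then $\delta'=1/(e^{\Lambda_\delta}-e)\le e^{-\bar\Lambda/18}$. Hence $P\le2e^{1-\bar\Lambda/36}<1/2$.
- If $\bar\Lambda<108$, then $1-P\ge e^{-4}/3-1/200>10^{-3}$.

So every group fails with probability at least $10^{-3}$. The mean squared error, averaged over the chosen vectors, is therefore at least

$$10^{-3}\cdot h\cdot\frac m4\cdot\frac{\alpha^2}2\ \ge\ c\,\frac{G^2s^*}{\mu^2n^2\epsilon^2}\cdot\frac{\bar\Lambda^2}m.$$

Some choice of vectors has error at least this average, and (D.1) finishes the proof. ∎

### E Proofs of Corollaries 5.8 and 5.9

In both models, the gradient of the loss is a scalar residual times $\mathbf x$. For $s$-sparse $\boldsymbol\theta\in\Theta$, the residual has magnitude at most $2XD+b$ in the linear model and at most $1$ in the logistic model. This gives the stated values of $G$.

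Each entry of $\nabla L_S(\boldsymbol\theta^*)$ is an average of $n$ independent centered variables, bounded by $Bb$ in the linear model and by $B$ in the logistic model. Hoeffding's inequality and a union bound over the $d$ entries give Condition 5.1 with probability at least $1-\gamma$. Both corollaries now follow from (5.2). ∎

## References

[Agarwal *et al.*, 2012] A. Agarwal, S. Negahban, and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. In *NIPS*, 2012.

[arXiv:2612.34609] Pure privacy for structured problems in polynomial time. arXiv preprint, 2026.

[Balcer and Vadhan, 2019] V. Balcer and S. Vadhan. Differential privacy on finite computers. *Journal of Privacy and Confidentiality*, 2019.

[Cai *et al.*, 2020] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy in generalized linear models: Algorithms and minimax lower bounds. arXiv:2011.03900, 2020.

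[Cai *et al.*, 2021] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

[Chan *et al.*, 2011] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 2011.

[Dagan and Kur, 2022] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

[Durfee and Rogers, 2019] D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. In *NeurIPS*, 2019.

[Dwork *et al.*, 2006] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[Dwork *et al.*, 2010] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

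[Ghazi *et al.*, 2024] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

[Gu and Cai, 2026] J. Gu and T. T. Cai. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

[Hardt and Talwar, 2010] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[Kifer *et al.*, 2012] D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. In *COLT*, 2012.

[Lin *et al.*, 2025] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[Rakhlin *et al.*, 2012] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

[Robinson, 1992] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

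[Talwar *et al.*, 2015] K. Talwar, A. Thakurta, and L. Zhang. Nearly optimal private lasso. In *NIPS*, 2015.

[Thakurta and Smith, 2013] A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the lasso. In *COLT*, 2013.

[Wang and Gu, 2019] L. Wang and Q. Gu. Differentially private iterative gradient hard thresholding for sparse learning. In *IJCAI*, 2019.

[Wang and Gu, 2020] L. Wang and Q. Gu. A knowledge transfer framework for differentially private sparse learning. In *AAAI*, 2020.

[Xiao, 2010] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 2010.
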